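# How often may a regulated platform update its feed?

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to regulate algorithmic filtering is to compare the feed that a user is shown with a natural feed to which she has agreed. The aim is to protect her decisions without knowing how she makes them. We determine when this is possible over an unlimited horizon, against a platform that adapts, for a regulator who only watches the feeds. If the platform updates on a fixed schedule, no audit succeeds beyond a bounded number of updates. If the regulator uses the data to decide when the next update may occur, every decision of every user can be protected while the platform updates polynomially often. We find the exact exponent: about $T^\beta$ updates are possible in $T$ items, where $\beta<1$ is determined by the zeros of two confluent hypergeometric functions. It is the same for all exponential families of a given dimension. As a consequence, regulation preserves the learning rate of a platform whose users have stable interests, but removes the long-run value of tracking interests that keep changing.

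## 1 Introduction

Through *algorithmic filtering* (AF), a social media platform selects much of the information on which its users act. Cen and Shah [1] proposed regulating AF against a *natural feed*: the content that the platform would show if it kept its implicit agreement with the user. Their regulator observes pairs of filtered and natural feeds and tests whether they come from the same distribution. The purpose is that a user who strongly favors an action under the natural feed should still take it under any platform that passes, however she learns.

A user, however, sees many feeds, and the platform may change its filter before each one. Deviations that are too small to detect can add up to a large influence. They also change the user's behavior, and with it the later natural feeds. Existing audits of AF treat one feed or one batch at a time, or restrict the user's decision rule [1–4].

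We therefore ask: (a) Can a regulator who only watches the feeds protect all decisions indefinitely? (b) What must such a regulation do to the feed? (c) What does it cost the platform in the long run?

**Release rules.** We keep the assumption of [1] that the items within a feed are i.i.d. We give the regulator one additional power: it decides when a feed ends, and hence when the platform may update. It makes no queries, sees no user data and removes no content. Protection is easy if updates are never allowed. The problem is to allow as many as possible.

**Contributions.**

1. We show that fixed schedules cannot protect users beyond a bounded number of updates (Proposition 1). We then give a release rule that protects all decisions and allows order $T^\gamma$ updates, for any $\gamma$ below an explicit exponent $\beta$ (Theorem 2).
2. We prove that no regulator can exceed this exponent, even if it pools evidence across feeds (Theorem 3). Theorems 2 and 3 together are our main result.
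3. We derive the long-term cost of regulation for stable and for changing interests (Corollary 4).

Related work and the proofs are in the Appendix.

## 2 Problem statement

**Content.** Items follow a minimal exponential family
$$p(z;\theta)=\exp(\theta\cdot\psi(z)-A(\theta)),\qquad \theta\in\Theta\subset\mathbb R^n.$$
The set $\Theta$ is compact and convex, has nonempty interior, and lies in the interior of the natural parameter space. The Fisher information is $I(\theta)=\nabla^2A(\theta)$. Examples include Gaussian features and distributions on $n+1$ content categories.

**Feeds.** Time is counted in items, $t=1,\dots,T$, and items are grouped into consecutive feeds. When a feed begins, the natural algorithm selects $\theta_N\in\Theta$ and the platform selects $\theta_F\in\Theta$. Both may be arbitrary functions of the history. Each step of the feed has three parts.

1. The user is shown a fresh item $z\sim p(\cdot;\theta_F)$.
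2. Side information is drawn from a distribution that may depend on the history. It can include clicks, outside news, the user's state of mind and the platform's random choices. Some may also be drawn before the first step.
3. The regulator announces whether the feed ends. We call an ending a *release*.

Let $J$ be the number of feeds in the first $T$ steps. Let $m_1,\dots,m_J$ be their lengths, with the last one cut off at $T$.

**Access.** The regulator sees the filtered items and has private coins. In the *paired* model, which is that of [1], it also sees an independent natural item $z'\sim p(\cdot;\theta_N)$ at each step. In the *declared* model it is told $\theta_N$ instead. It never sees the side information. At time $T$ it decides whether the platform *passes*.

The *history* consists of all items, side information and announcements. An *environment* consists of a natural algorithm and the distributions of the side information. Given an environment and a regulator, let $\mathbb Q$ be the law of the process under a given platform. Let $\mathbb P$ be its law under the *honest* platform, which always selects $\theta_F=\theta_N$.

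**Definition 1 (Regulator's objective).** Let $0<\rho<1$ and $\Lambda\ge1$. A regulator is *$(\rho,\Lambda)$-protective* if, for every environment, every platform and every event $E$ determined by the history,
$$\mathbb Q(E\cap\text{pass})\le\Lambda\,\mathbb P(E)^\rho .\tag{1}$$

**Example.** Let $E$ be the event that the user votes for a given candidate. If this is very unlikely under honest filtering, then no platform has much chance of both bringing it about and passing. The comparison is with a platform that was honest throughout, so all feedback between the user and the natural algorithm is included.

**Our approach.** We hold $\rho$ and $\Lambda$ fixed as $T$ grows, and ask how large $J$ can be for an honest platform that passes. The access model and $\rho$ enter the answer through
$$v=1-2\rho\quad\text{(paired)},\qquad v=1-\rho\quad\text{(declared)}.$$
We assume $v>0$ throughout.

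## 3 Regulatory framework

This section explains why releases must be regulated, gives the procedure, and states its guarantees.

**Proposition 1.** Suppose that $m_1,\dots,m_J$ are fixed in advance, $J$ is large, and honest platforms pass with probability at least $1-\alpha$. Then some environment, platform and event satisfy
$$\mathbb P(E)\le e^{-cJ^{1/3}},\qquad \mathbb Q(E\cap\text{pass})\ge1-\alpha-CJ^{-1/6},$$
where $c,C>0$ depend only on the family and $\Theta$.

Longer feeds do not help, and neither does a better test. In particular, the test of [1] cannot protect unrestricted decisions as the number of feeds grows.

### 3.1 Regulatory procedure

Put $a=n/2$. For $0<b<1$, let
$$M_b(x)=M(-b,a,x),\qquad U_b(x)=U(-b,a,x)$$
be the confluent hypergeometric functions of Kummer and Tricomi [16]. Let $x_M(b)$ be the unique positive zero of $M_b$. Let $x_U(b)$ be the unique positive zero of $U_b$, or $0$ if there is none.

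**Definition 2.** The *update exponent* $\beta=\beta(v,n)$ is the unique solution in $(0,1)$ of
$$\frac{x_U(\beta)}{x_M(\beta)}=v.\tag{2}$$

Lemma 5 shows that $\beta$ is well defined, increases with $v$, and tends to $1$ as $v\to1$. For example, with four content categories ($n=3$), $x_U(1/2)=1/2$ and $x_M(1/2)\approx2.256$. Thus $\beta=1/2$ at $v\approx0.22$.

For the $i$-th item of a feed, define
$$d_i=\psi(z_i)-\psi(z_i')\quad\text{(paired)},\qquad d_i=\psi(z_i)-\nabla A(\theta_N)\quad\text{(declared)}.$$
When $\theta_F=\theta_N=\theta$, the vector $d_i$ has mean zero. Its covariance $\Sigma(\theta)$ is $2I(\theta)$ or $I(\theta)$, respectively. Fix an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ whose interior contains the eigenvalues of every $\Sigma(\theta)$.

Let $\hat\Sigma_k=k^{-1}\sum_{i\le k}d_id_i^\top$ if this matrix has its eigenvalues in that interval, and let $\hat\Sigma_k=\lambda_-\mathrm{Id}$ otherwise. The regulator follows the Hotelling-type statistic
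$$H_k=\frac{D_k^\top\hat\Sigma_k^{-1}D_k}{2k},\qquad D_k=\sum_{i\le k}d_i .$$

> **Algorithm 1: Regulation by release**
>
> **Input:** $\gamma\in(0,\beta)$; a threshold $\kappa$ with $x_U(\gamma)<\kappa<v\,x_M(\gamma)$; constants $N_0,K\ge1$.
>
> 1. After a feed's parameters have been selected, draw $\zeta$ uniformly from $(0,1)$ and set $N=\lceil N_0\zeta^{-1/\gamma}\rceil$.
> 2. Release the feed after $\tau=\min\{k\ge N:H_k\le\kappa\}$ items.
> 3. At time $T$, pass the platform if the current feed has just been released or its current statistic is at most $K$.

### 3.2 Statistical guarantees of regulation

**Theorem 2.** Let $0<\gamma<\beta$ and $0<\alpha<1$. There are constants $N_0,K,\Lambda$ and $c>0$, none depending on $T$, for which Algorithm 1 has the following properties.

(i) It is $(\rho,\Lambda)$-protective for every $T$.

(ii) In every environment, $\mathbb P(\text{pass and }J\ge cT^\gamma)\ge1-\alpha$.

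(iii) If a stopping time $t^*$ of the history is a release time whenever it is finite, then $\mathbb Q(t^*<\infty)\le\mathbb P(t^*<\infty)^\rho$ for every platform.

The protection does not weaken as updates accumulate. Part (iii) says that decisions taken at a release are protected with $\Lambda=1$.

To see why the rule works, let $X_k=\Sigma^{-1/2}D_k$ be the standardized sum in an honest feed. For small deviations, protection reduces to the inequality
$$\mathbb E\exp\big(\nu\cdot X_\tau-v|\nu|^2\tau/2\big)\le1,\tag{3}$$
where $\nu$ encodes the deviation. Since $v<1$, the stopped walk must look less variable than it really is. No fixed $\tau$ achieves this. Algorithm 1 waits until the walk is close to the origin. The random minimum length $N$ prevents the platform from matching the size of its deviation to the length of the feed.

## 4 Effect of regulation on the feed

In this section, we show that:

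- Every protective regulator must keep the platform on a few long feeds for most of the time.
- The update exponent does not depend on content diversity.

### 4.1 Feasible update rates

**Theorem 3.** Fix $b\in(\beta,1)$, $\Lambda\ge1$, $\varepsilon>0$ and a compact set $\Theta_0$ in the interior of $\Theta$. There is a constant $y$ with the following property. For every $T$, every $(\rho,\Lambda)$-protective regulator, and every environment whose natural parameters lie in $\Theta_0$,
$$\mathbb P\Big(\text{pass and }\sum_{j=1}^Jm_j^{\,b}\ge yT^b\Big)\le\varepsilon .$$

The regulator may know $T$, and may base its releases and verdict on everything it has seen. Since $J\le\sum_jm_j^b$, Theorems 2 and 3 show that **$\beta$ is the exact critical exponent for the number of updates**.

The theorem also constrains how the updates are spaced. When $\sum_jm_j^b<yT^b$, feeds shorter than $\delta T$ contain at most $y\delta^{1-b}T$ items in total.

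### 4.2 Content diversity

Cen and Shah measure diversity by $\|I(\theta)\|_2^{-1}$ and show that it helps a platform pass their test. Equation (2) contains no Fisher information. Under the objective (1), diversity can change the constants, but the exponent depends only on $v$ and the dimension of the content model.

## 5 The cost of regulation

We now take the platform's view. The cost depends on whether the user's interests settle down.

**Corollary 4.**

(a) *Stable interests.* Let $0<\mu<1$. Suppose that a natural parameter selected after $t$ items incurs a loss of at most $\Xi(1+t)^{-\mu}$ on each item for which it is used, where $\Xi$ may be random. Under Algorithm 1, the honest platform's total loss is at most $\Xi\,T^{1-\mu}$ times a factor that is bounded in probability, uniformly in $T$.

(b) *Changing interests.* Suppose that the side information includes an autonomous, irreducible, finite Markov chain $(Y_t)$ with stationary law $\varpi$. Let the reward at step $t$ be a bounded function $R(\theta_F,Y_{t-1})$, and put
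$$R_0=\sup_\theta\sum_i\varpi(i)R(\theta,i).$$
Let the natural parameters lie in $\Theta_0$. For any sequences of $(\rho,\Lambda)$-protective regulators and of platforms, and any $\varepsilon>0$,
$$\mathbb Q(\text{pass and average reward}\ge R_0+\varepsilon)\to0\quad\text{as }T\to\infty.$$

In (a), updating after every item gives a bound of the same order, $T^{1-\mu}$. Here regulation has no long-term cost per item, as [1] anticipated. In (b), an unregulated platform can approach $\sum_i\varpi(i)\sup_\theta R(\theta,i)$ per item. A regulated platform does no better than the best constant feed.

## 6 Conclusion

A regulator who only watches can protect every decision indefinitely, provided that it controls the timing of updates. Equation (2) gives the exact exponent of the number of updates it can allow.

We do not determine the number of updates within a factor $T^{o(1)}$, and our constants are not explicit. We also do not treat $\rho\ge1/2$ in the paired model. In that model, Theorem 3 uses the fact that protected events may depend on the natural items.

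## Broader impact

The guarantee is relative to the natural feed and says nothing about whether that feed is good for the user. It also requires that a platform can be held to one distribution between releases. A deployment would need a separate way to enforce this.

# Appendix

## A Related work

The natural feed, paired observations and the goal of protecting decisions come from [1]. The decision guarantee there is asymptotic and assumes a Lipschitz condition on the decision rule. The later papers [2, 3] audit the feeds produced for given inputs. Huleihel and Refael [4] allow Markovian feeds and test closeness within fixed batches. These works do not bound the probability of an arbitrary decision over a growing number of adaptively chosen feeds.

Closeness of entire sequences can be tested with repeated conditional queries [5], which our regulator cannot make. Approval policies for model updates [6] and review strategies in repeated games [7] control specified performance measures rather than all events. To our knowledge, the optimal update rate under an objective such as (1) has not been studied before.

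Several of our tools are classical. Proposition 1 uses the random-sign argument of nonparametric testing [8]. Passing from likelihood-ratio moments to (1), and composing those moments adaptively, are standard in Rényi differential privacy [13, 14]. Confluent hypergeometric zeros govern the crossing of square-root boundaries [9, 10]. For $n=1$, the two zeros in (2) are those in Davis's sharp moment inequalities for stopped Brownian motion [11], and the glued function in Appendix C follows his method. We also use mixtures of exponential martingales [12] and Lyapunov bounds on passage times [15].

## B Proofs for Section 3

### B.1 Preliminaries

Constants $c,C>0$ may change between lines. They may depend on the family, $\Theta$, and the exponents and thresholds fixed in the argument. They do not depend on $T$ or on a feed's parameters, and depend on $N_0$ or $K$ only where stated.

Write $\mathbb E_\theta$ and $\mathbb P_\theta$ for an honest feed with parameter $\theta$, and put $X_k=\Sigma(\theta)^{-1/2}D_k$. The increments of $X_k$ are i.i.d. with mean zero and identity covariance. Each of their moments is bounded uniformly in $\theta$.

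Define
$$\mathcal L_bf=xf''+(a-x)f'+bf,$$
and let $(a)_k$ denote the rising factorial. We use these facts from [16]. Both $M_b$ and $U_b$ solve $\mathcal L_bf=0$, and
$$M_b(x)=\sum_{k\ge0}\frac{(-b)_kx^k}{(a)_kk!},\qquad U_b'(x)=\frac b{\Gamma(1-b)}\int_0^\infty e^{-xt}t^{-b}(1+t)^{a+b-1}dt .$$
As $x\to\infty$, $U_b(x)\sim x^b$ and $U_b^{(k)}(x)=O(x^{b-k})$. It follows that $M_b$ is concave with $M_b(0)=1$ and $M_b'\le-b/a$, and that $U_b$ is concave and strictly increasing.

Define
$$\Psi(y)=\sum_{k\ge0}\frac{y^k}{(a)_kk!},\qquad \varphi_y(t)=e^{-t}\Psi(yt)-1 .$$
If $\mathbf e$ is uniform on the unit sphere, then $\mathbb E\exp(\mathbf e\cdot X)=\Psi(|X|^2/4)$. Hence, for $s,w,t>0$ and $x=|X|^2/(2t)$,
$$\mathbb E\exp\big(\sqrt{2s/w}\;\mathbf e\cdot X-st\big)=1+\varphi_{x/w}(st).\tag{4}$$

**Lemma 5.** For $0<b<1$ and $y\ge0$,
$$\int_0^\infty\varphi_y(t)\,t^{-1-b}dt=\Gamma(-b)M_b(y).\tag{5}$$
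If $y<x_M(b)$, the integral over $(t_0,\infty)$ is negative for every $t_0\ge0$. The ratio $x_U(b)/x_M(b)$ is continuous, is strictly increasing once positive, and has limits $0$ and $1$ at the ends of $(0,1)$.

*Proof.* Termwise integration gives (5), using $\int_0^\infty(e^{-t}-1)t^{-1-b}dt=\Gamma(-b)$ and $\Gamma(k-b)=\Gamma(-b)(-b)_k$.

Write $e^t\varphi_y(t)=\sum_k(c_k-1)t^k/k!$ with $c_k=y^k/(a)_k$. We have $c_0=1$ and $c_{k+1}=c_k\,y/(a+k)$. So there is $k_0$ with $c_k\ge1$ for $k\le k_0$ and $c_k<1$ afterwards. Then $t^{-k_0}e^t\varphi_y(t)$ decreases strictly to $-\infty$. Thus $\varphi_y$ is either negative or changes sign once, from positive to negative. Since $\Gamma(-b)<0$, the claim about tails follows.

At $y=x_M(b)$ the integral (5) vanishes. Multiplying its integrand by the decreasing function $t^{b-b'}$, where $b<b'<1$, makes it positive. Hence $M_{b'}(y)<0$, and $x_M$ is strictly decreasing. As $b\uparrow1$, $M_b(x)\to1-x/a$, so $x_M(b)\to a$.

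The differential equation and the formula for $U_b'$ give
$$U_b(x)=\frac1{\Gamma(1-b)}\int_0^\infty\big(x(1+t)-a\big)e^{-xt}(1+t)^{a-1}(1+1/t)^b\,dt .$$
At a zero of $U_b$, the integrand changes sign once, from negative to positive. Increasing $b$ multiplies it by a decreasing function and makes the integral negative. Thus $x_U$ is strictly increasing once positive. The same formula gives $U_b(x)\to1$ as $b\downarrow0$ and $U_b(x)\to x-a$ as $b\uparrow1$. So $x_U$ has limits $0$ and $a$.

Both zeros are continuous in $b$, because the functions are jointly continuous and strictly monotone in $x$. □

**Lemma 6.** Let $q=1/(1-\rho)$ and $\theta_N,\theta_F\in\Theta$. In the paired model, put $h=q(\theta_F-\theta_N)/2$ and $\bar\theta=\theta_N+h$. In the declared model, put $h=q(\theta_F-\theta_N)$ and $\bar\theta=\theta_N$. Let $\nu=\Sigma(\bar\theta)^{1/2}h$.

Then $\bar\theta\in\Theta$ and $\theta_F=\bar\theta+vh$. There is a number $r$ such that
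$$c|\nu|^2\le r\le C|\nu|^2,\qquad r=v|\nu|^2/2+O(|\nu|^3),$$
and, for every $k$ and every nonnegative function $G$ of the items in $k$ steps,
$$\mathbb E_{\theta_N}\Big[G\prod_{i\le k}\Big(\frac{p(z_i;\theta_F)}{p(z_i;\theta_N)}\Big)^q\Big]=\mathbb E_{\bar\theta}\big[G\,e^{\nu\cdot X_k-rk}\big].\tag{6}$$

*Proof.* In the paired model $q<2$, so $\bar\theta$ lies between $\theta_N$ and $\theta_F$. Also $v=2/q-1$. Comparing exponents gives
$$p(z;\theta_N)^{1-q}p(z;\theta_F)^qp(z';\theta_N)=p(z;\bar\theta)p(z';\bar\theta)\,e^{h\cdot d-r},$$
where
$$r=(2-q)A(\bar\theta-h)+qA(\bar\theta+vh)-2A(\bar\theta).$$
The linear terms of $r$ cancel. Its quadratic term is $\frac12(2-q+qv^2)h^\top I(\bar\theta)h=v|\nu|^2/2$.

In the declared model $v=1/q$. The one-step identity holds without $z'$, with $r=q[A(\bar\theta+vh)-A(\bar\theta)-vh\cdot\nabla A(\bar\theta)]$. In both models the bounds follow from Taylor's theorem on $\Theta$. □

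**Lemma 7.** Let $f\in C^1[0,\infty)$ have a second derivative that is continuous except for at most one jump. Suppose that $f=A_1U_b+A_2$ for large $x$, with constants $A_1,A_2$. Put
$$V(X,t)=t^bf\big(|X|^2/(2t)\big),\qquad \Delta V=V(X+\xi,t+1)-V(X,t),$$
where $\xi$ is an increment of the standardized walk under any $\theta\in\Theta$.

(i) If $t\to\infty$ and $|X|^2/(2t)\to x\in[0,\infty]$, every limit point of $t^{1-b}\,\mathbb E\Delta V$ lies between the one-sided limits of $\mathcal L_bf$ at $x$. At $x=\infty$ the limit is $bA_2$.

(ii) For $t\ge1$, $\mathbb E(\Delta V)^2\le Ct^{b-1}(t^b+|X|^{2b})$.

*Proof.* Let $F(z)=f(|z|^2/2)$, so that $V=t^bF(X/\sqrt t)$. The Hessian $f'\mathrm{Id}+f''zz^\top$ is bounded and vanishes at infinity. Half its trace is $xf''+af'$. Also $\partial_tV=t^{b-1}(bf-xf')$, and $bf-xf'$ is continuous with limit $bA_2$ at infinity.

First increase $t$ by one, then expand in $\xi$ with an integral second-order remainder. The linear term has mean zero. Near a given $z$, the Hessian lies between its one-sided values as a quadratic form, up to $o(1)$. Uniform integrability of $|\xi|^2$ gives (i).

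The same expansion gives (ii), because $|\nabla F(z)|^2\le C(1+|z|^{2b})$. □

Since $[0,\infty]$ is compact, part (i) gives drift bounds that hold uniformly in $X$ and $\theta$ for large $t$.

### B.2 Proposition 1

*Proof.* Let $\theta_N=\theta_0$ be a fixed interior point. Let the initial side information contain independent fair signs $\xi_1,\dots,\xi_J$. Fix a unit vector $\mathbf e$, and put $\epsilon=J^{-1/3}$ and $\delta_j=\epsilon\mathbf e/\sqrt{m_j}$. In feed $j$, the platform uses $\theta_0+\xi_j\delta_j$.

The likelihood ratio of the regulator's observations has second moment
$$\prod_j\mathbb E_{\xi,\xi'}\exp\Big(m_j\big[A(\theta_0+(\xi+\xi')\delta_j)-A(\theta_0+\xi\delta_j)-A(\theta_0+\xi'\delta_j)+A(\theta_0)\big]\Big),$$
where $\xi,\xi'$ are independent signs. Each exponent is $O(\epsilon^2)$. Its quadratic and cubic terms are multiples of $\xi\xi'$ and $\xi+\xi'$, so its mean is $O(\epsilon^4)$. The product is therefore $1+O(J^{-1/3})$, and the probability of passing changes by $O(J^{-1/6})$.

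The full history includes the signs. Its likelihood ratio $L$ satisfies $\mathbb E_{\mathbb P}\sqrt L\le e^{-cJ\epsilon^2}$, by strong convexity of $A$. For $E=\{L>1\}$, both $\mathbb P(E)$ and $\mathbb Q(E^c)$ are at most $\mathbb E_{\mathbb P}\sqrt L$. □

### B.3 Theorem 2

For integers $s\ge1$, put $\omega(s)=\mathbb P(N>s)=\min\{1,(N_0/s)^\gamma\}$.

**Lemma 8.** There is $b\in(\gamma,1)$ such that, for all $\theta\in\Theta$ and integers $s\ge1$,
$$\mathbb E_\theta\big[1+|X_s|^2/s;\ \tau>s\mid N\big]\le C\min\{1,(N/s)^b\}.\tag{7}$$
Consequently,
$$\omega(s)\le\mathbb P_\theta(\tau>s)\le\mathbb E_\theta\big[1+|X_s|^2/s;\ \tau>s\big]\le C\omega(s).\tag{8}$$

*Proof.* Choose $b_1\in(\gamma,1)$ and $\kappa_1$ with $x_U(b_1)<\kappa_1<\kappa$. Put $\eta=U_{b_1}(\kappa_1)/2>0$. Take a smooth $f\ge0$ that equals $U_{b_1}-\eta$ on $[\kappa_1,\infty)$. On that interval, $f\ge\eta$ and $\mathcal L_{b_1}f=-b_1\eta$.

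Write $x_i=|X_i|^2/(2i)$. By Lemma 7, $i^{b_1}f(x_i)$ has negative drift when $i$ is large and $x_i\ge\kappa_1$. Optional stopping gives
$$\mathbb P_\theta(x_i\ge\kappa_1\text{ for all }k\le i\le s)\le C(k/s)^{b_1}.$$
Enlarging $C$ covers small $k$.

By Rosenthal's inequality and a union bound, the probability that $\hat\Sigma_i\succeq(\kappa_1/\kappa)\Sigma(\theta)$ fails for some $i\ge k$ is $O(k^{-l})$ for every fixed $l$. When this matrix inequality holds, $x_i<\kappa_1$ implies $H_i<\kappa$.

For $s\ge N$, take $k=\lceil N^{1-\epsilon}s^\epsilon\rceil$ and $l\ge1/\epsilon$. The two bounds give
$$\mathbb P_\theta(\tau>s\mid N)\le C(N/s)^{(1-\epsilon)b_1}.$$
Every moment of $|X_s|^2/s$ is bounded uniformly in $s$. Hölder's inequality therefore gives (7) with $b=(1-\epsilon)^2b_1$, which exceeds $\gamma$ for small $\epsilon$. Averaging over $N$ and using $\tau\ge N$ gives (8). □

The next lemma is the precise form of (3). Its slack pays for the unfinished feed at time $T$.

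**Lemma 9.** There are $N_0$ and $c_*>0$ such that, for all $\theta_N,\theta_F\in\Theta$ and integers $s\ge1$,
$$\mathbb E_{\bar\theta}[W;\ \tau\le s]\le1-c_*s^{-\gamma},\qquad\text{where }W=e^{\nu\cdot X_\tau-r\tau}.$$

*Proof.* Put $u=|\nu|^{-2}$. At a release, $|X_\tau|^2\le C\tau$, so
$$\log W\le C\sqrt{\tau/u}-c\,\tau/u .$$
Thus $W\le C$, and there is a constant $C_1$ such that $W\le1$ whenever $\tau\ge C_1u$. If $\nu=0$ or $N_0\ge C_1u$, the claim follows from (8). From now on, assume $u>N_0/C_1$, and take $N_0\ge2C_1$.

*Step 1: short times.* Let $t\le u$ be a positive integer. On $\{\tau\le t\}$, we have $W-1=\nu\cdot X_\tau+O(\tau/u)$. Optional stopping gives
$$\mathbb E[X_\tau;\tau\le t\mid N]=-\mathbb E[X_t;\tau>t\mid N].$$
For $N\le t$, (7) bounds the norm of this vector by $C\sqrt t\,(N/t)^b$. It also gives $\mathbb E[\tau;\tau\le t\mid N]\le Ct(N/t)^b$. Hence
$$\big|\mathbb E[W-1;\ \tau\le t\mid N]\big|\le C\sqrt{t/u}\,\min\{1,(N/t)^b\}.\tag{9}$$
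Average over $N$. For a small constant $\eta_0$ and all $s\le\eta_0u$,
$$\mathbb E[W;\tau\le s]\le1-\omega(s)+C\sqrt{\eta_0}\,\omega(s)\le1-\omega(s)/2 .$$

*Step 2: long times.* For $s>\eta_0u$, it suffices to find $N_0$ and $c$ such that
$$\mathbb EW\le1-c\,(N_0/u)^\gamma.\tag{10}$$
Let $G(y)=\mathbb E[W-1\mid N=\lceil uy\rceil]$. By the distribution of $N$,
$$(u/N_0)^\gamma\,(\mathbb EW-1)=\gamma\int_{N_0/u}^\infty G(y)\,y^{-1-\gamma}dy.\tag{11}$$
Apply (7) and (9) at $t=\lfloor u\rfloor$ and use $W\le C$. This gives $|G(y)|\le C\min\{1,y^b\}$, which is integrable against $y^{-1-\gamma}$.

Suppose that (10) fails for every $N_0$ and $c$. Then there is a sequence of instances with $N_0\to\infty$ along which (11) has nonnegative lower limit. Along it $u\to\infty$, so $ru\to v/2$. Pass to a subsequence on which $\bar\theta$ and $\nu/|\nu|$ converge and $N_0/u\to y_0\in[0,C_1]$.

Let $B$ be standard Brownian motion in $\mathbb R^n$, and let
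$$\sigma=\inf\{t\ge1:|B_t|^2\le2\kappa t\}.$$
Almost surely, $\sigma$ is finite and is also the infimum defined with a strict inequality. Fix $y>y_0$ and put $N=\lceil uy\rceil$. We have $\sup_{k\ge N}\|\hat\Sigma_k-\Sigma(\bar\theta)\|\to0$ in probability. Donsker's theorem therefore gives $(\tau/N,X_\tau/\sqrt N)\Rightarrow(\sigma,B_\sigma)$. By (7), $\mathbb E\sigma^\gamma<\infty$.

Put $x=|B_\sigma|^2/(2\sigma)\le\kappa$. Boundedness of $W$, rotation invariance and (4) give
$$G(y)\to\mathbb E\varphi_{x/v}(vy\sigma/2)\le\mathbb E\varphi_{\kappa/v}(vy\sigma/2).$$
By dominated convergence and Fubini's theorem, the limit of (11) is at most
$$\gamma\,\mathbb E\Big[(v\sigma/2)^\gamma\int_{vy_0\sigma/2}^\infty\varphi_{\kappa/v}(t)\,t^{-1-\gamma}dt\Big].$$
This is negative by Lemma 5, because $\kappa/v<x_M(\gamma)$. The contradiction proves (10). □

*Proof of Theorem 2.* Fix $N_0$ as in Lemma 9. Constants may now depend on it.

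(ii) By (8) and Markov's inequality,
$$\mathbb P_\theta(\tau>s,\ H_s>K)\le(C/K)\,\mathbb P_\theta(\tau>s).$$
Summing over the possible starting times of the last feed gives $\mathbb P(\text{fail})\le C/K$. Also by (8), each feed satisfies $\mathbb E_\theta\min\{\tau,T\}\le CT^{1-\gamma}$, whatever the past. Markov's inequality gives $\mathbb P(J\le i)\le CiT^{-\gamma}$. Choose $K$ large and $c$ small.

(i) The side information and the regulator follow the same rules under $\mathbb P$ and $\mathbb Q$. So the likelihood ratio $L$ is the product of the factors $p(z_t;\theta_F)/p(z_t;\theta_N)$.

Let $w_s$ be the supremum of $\mathbb E_{\mathbb P}[L^q;\text{pass}]$ over all environments and platforms for a run of $s$ steps. Put $w_0=1$. On $\{H_s\le K\}$, we have $e^{\nu\cdot X_s-rs}\le C_K$, a constant depending on $K$. Split according to whether the first feed is released by time $s$. Then (6), (8) and Lemma 9 give
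$$w_s\le(1-c_*s^{-\gamma})\max_{i<s}w_i+C_K's^{-\gamma}.$$
By induction, $w_s\le\bar w:=\max\{1,C_K'/c_*\}$ for all $s$. Hölder's inequality gives
$$\mathbb Q(E\cap\text{pass})\le\bar w^{1/q}\,\mathbb P(E)^\rho .$$

(iii) By (6) and Lemma 9, the values of $L^q$ at successive releases form a nonnegative $\mathbb P$-supermartingale starting at $1$. Hence $\mathbb E_{\mathbb P}[L_{t^*}^q;t^*<\infty]\le1$. Hölder's inequality finishes the proof. □

## C Proofs for Section 4

### C.1 Theorem 3

We let the platform draw a deviation for each feed from a power law. Protection bounds the mean of a resulting product over feeds. We show that this product is exponentially large in $T^{-b}\sum_jm_j^b$.

*Proof.* Since $b>\beta$, we can choose $\rho'\in(0,\rho)$ and $w$ so that the value $v'$ associated with $\rho'$ satisfies
$$v<v'<w<x_U(b)/x_M(b)<1 .$$
Put $q'=1/(1-\rho')<q$. We use Lemma 6 with $\rho'$. Bounded values of $T$ are covered by enlarging $y$, so we may assume that $T$ is large.

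*Step 1: a consequence of protection.* Fix the environment. Let $\mathbb P$ be its honest law, and let $\bar\theta_j\in\Theta_0$ be its natural parameter in feed $j$. Let $X^{(j)}$ be the sum of the vectors $d_i$ in that feed, standardized by $\Sigma(\bar\theta_j)^{-1/2}$.

Take fixed vectors $\nu_1,\dots,\nu_T$ with $|\nu_j|^2\le2s_*/w$, where $s_*>0$ is a small constant. Put $h_j=\Sigma(\bar\theta_j)^{-1/2}\nu_j$. Form a new environment with the same rules for side information. Its natural parameter is $\bar\theta_j-h_j$ in the paired model and $\bar\theta_j$ in the declared model. Let the platform use $\bar\theta_j+v'h_j$. For small $s_*$, these parameters lie in $\Theta$, and the number in Lemma 6 satisfies $r_j\le w|\nu_j|^2/2$.

Let $\mathbb P'$ and $\mathbb Q'$ be the two laws in the new environment, and let $L=d\mathbb Q'/d\mathbb P'$. Let $\pi$ be the probability of passing given the history. It is the same function under $\mathbb P$, $\mathbb P'$ and $\mathbb Q'$, because their density ratios depend only on the history.

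For $E=\{L\pi>z\}$, (1) gives
$$z\,\mathbb P'(E)\le\mathbb Q'(E\cap\text{pass})\le\Lambda\,\mathbb P'(E)^\rho .$$
Hence $\mathbb P'(L\pi>z)\le(\Lambda/z)^q$, and so $\mathbb E_{\mathbb P'}(L\pi)^{q'}\le C_\Lambda$. Applying the density identity of Lemma 6 at each step gives
$$\mathbb E_{\mathbb P}\Big[\pi^{q'}\prod_{j\le J}\exp\big(\nu_j\cdot X^{(j)}-w|\nu_j|^2m_j/2\big)\Big]\le C_\Lambda.\tag{12}$$

*Step 2: a function with positive drift.* Let $g(x)=-M_b(x/w)$ and $x_*=x_U(b)$. The function $g$ is convex and increasing, with $g(0)=-1$. Also $g(x_*)>0$, because $x_*/w>x_M(b)$. With $z=x/w$, Kummer's equation gives
$$\mathcal L_bg(x)=-(1/w-1)\big(zM_b''(z)+aM_b'(z)\big)\ge(1/w-1)\,b>0 .$$
Define
$$f(x)=\begin{cases}g(x),&x\le x_*,\\[2pt] g(x_*)+\dfrac{g'(x_*)}{U_b'(x_*)}\,U_b(x),&x>x_*.\end{cases}$$
This function is $C^1$. Its second piece is concave and tangent to the convex function $g$, so $-1\le f\le g$. On that piece, $\mathcal L_bf=b\,g(x_*)>0$.

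Let $V(X,t)=t^bf(|X|^2/(2t))$. Then $|V|\le C(t^b+|X|^{2b})$. By Lemma 7, there are $c_1>0$ and $t_0\ge1$ such that
$$\mathbb E\Delta V\ge c_1t^{b-1}\qquad\text{for all }X\text{ and all }t\ge t_0.\tag{13}$$

*Step 3: comparison with a mixture.* Let $\Pi(ds)=s^{-1-b}ds/|\Gamma(-b)|$. For $t\ge\ell$, put
$$\Phi_s(X,t)=\Psi\big(s|X|^2/(2w)\big)e^{-st}-e^{-s\ell}.$$
We claim that for a sufficiently large constant $\ell\ge t_0$, all $X$ and all $t\ge\ell$,
$$\int_0^{s_*}\Phi_s(X,t)\,\Pi(ds)\ge V(X,t)+\ell^b-\frac{c_1}{32}\ell^{b-1}.\tag{14}$$
By (5), the integral over $(0,\infty)$ equals $t^bg(|X|^2/(2t))+\ell^b$, which is at least $V+\ell^b$. Put $c_2=\sqrt{ws_*/8}$.

If $|X|\le c_2t$ and $s\ge s_*$, then $\Psi(s|X|^2/(2w))\le e^{\sqrt{2s/w}|X|}\le e^{st/2}$. The integral over $(s_*,\infty)$ is then at most $Ce^{-s_*\ell/2}$. This proves (14) for large $\ell$.

If $|X|>c_2t$, we use that the left side of (14) is at least
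$$\ell^b-t^b+\int_0^{s_*}\big[\Psi(s|X|^2/(2w))-1\big]e^{-st}\,\Pi(ds).$$
The integrand is nonnegative. Averaging over a spherical cap gives $\Psi(s|X|^2/(2w))\ge c\,e^{\sqrt{2s/w}|X|/2}$. Restrict the integral to a fixed interval of values of $s$ so small that $s/c_2\le\sqrt{2s/w}/4$. It is then at least $ce^{c|X|}-C$. Since $|X|>c_2t\ge c_2\ell$, this exceeds $V+t^b=O(|X|^{2b})$ for large $\ell$. This proves (14).

*Step 4: the random deviations.* Fix $\ell$ and assume $T\ge\max\{\ell,1/s_*\}$. Let $K\ge1$, and put $\lambda=\epsilon_0T^{-b}$, where $\epsilon_0>0$ will be small in terms of $K$.

Independently for each $j$, draw $s$ from the measure $\lambda e^{-s\ell}\Pi(ds)$ on $[1/T,s_*]$, with the remaining probability placed at $s=0$. This is possible because the measure has mass at most $C\epsilon_0$. Set $\nu_j=\sqrt{2s/w}\,\mathbf e$, with $\mathbf e$ uniform on the sphere. Averaging (12) and using (4) gives
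$$\mathbb E_{\mathbb P}\Big[\pi^{q'}\prod_{j\le J}F_j\Big]\le C_\Lambda,\qquad F_j=1+\lambda\int_{1/T}^{s_*}\Phi_s(X^{(j)},\ell+m_j)\,\Pi(ds)>0.\tag{15}$$

Put $Z_j=1+\lambda\big(V(X^{(j)},\ell+m_j)+\ell^b\big)$. If $|X|^2\le KT$ and $s\le1/T$, then $\Phi_s(X,t)\le C_Ks|X|^2$. So (14) shows that, whenever $|X^{(j)}|^2\le KT$,
$$F_j\ge Z_j-\lambda e_j,\qquad e_j=\frac{c_1}{32}\ell^{b-1}+C_K|X^{(j)}|^2T^{b-1}.\tag{16}$$

*Step 5: the product is large.* Within a feed, follow
$$Z=1+\lambda\big(V(X_k,t)+\ell^b\big),\qquad t=\ell+k .$$
It starts at $1$. For small $\epsilon_0$, it is always at least $1/2$, since $V\ge-(2T)^b$. Let $\Delta$ be its next increment. If $|X_k|^2\le KT$ and $\epsilon_0$ is small, then (13) and Lemma 7(ii) give, conditionally on the past,
$$Z\le2,\qquad\mathbb E\Delta\ge\lambda c_1t^{b-1},\qquad\mathbb E\Delta^2\le\lambda c_1t^{b-1}/4 .$$
Since $Z+\Delta\ge1/2$, we have $Z/(Z+\Delta)\le1-(\Delta-2\Delta^2)/Z$. Therefore
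$$\mathbb E\frac Z{Z+\Delta}\le\exp(-\lambda c_1t^{b-1}/4).$$

Let $S=\sum_j\sum_{k=0}^{m_j-1}(\ell+k)^{b-1}$. Computed item by item, $e^{\lambda c_1S/4}\prod_jZ_j^{-1}$ is thus a nonnegative supermartingale until $\sum_j|X^{(j)}|^2$ first exceeds $KT$. The latter sum is a submartingale with final mean $nT$. By the inequalities of Doob and Markov, with probability at least $1-(n+1)/K$,
$$\sum_j|X^{(j)}|^2\le KT\qquad\text{and}\qquad\prod_jZ_j\ge e^{\lambda c_1S/4}/K .$$

Work on this event. For small $\epsilon_0$ we have $\lambda e_j\le1/4$, so (16) gives $F_j\ge Z_j\exp(-4\lambda e_j)$. Since $S\ge J\ell^{b-1}$, we also have $4\lambda\sum_je_j\le\lambda c_1S/8+1$ for small $\epsilon_0$. Finally, $S\ge(2\ell)^{b-1}\sum_jm_j^b$. Together these give
$$\prod_jF_j\ge\frac1{3K}\exp\Big(c\,\epsilon_0T^{-b}\sum_jm_j^b\Big).$$

We have $\mathbb P(\text{pass},\ \pi<1/K)\le1/K$. On $\{\pi\ge1/K\}$, apply Markov's inequality to (15). This yields
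$$\mathbb P\Big(\text{pass},\ \sum_jm_j^b\ge yT^b\Big)\le\frac{n+2}K+3C_\Lambda K^{q'+1}e^{-c\epsilon_0y}.$$
Choose $K$, then $\epsilon_0$, then $y$. □

## D Proofs for Section 5

### D.1 Corollary 4

*Proof.* (a) Let $t^-$ be the number of items shown before the start of the feed that contains step $t$. Take $1\le u\le t/2$. By (8), each feed lasts longer than $u$ with conditional probability at least $cu^{-\gamma}$. So the expected number of feeds starting before time $u$ is at most $Cu^\gamma$. Each lasts at least $t/2$ with conditional probability at most $Ct^{-\gamma}$. Hence
$$\mathbb P(1+t^-\le u)\le C(u/t)^\gamma .$$
After enlarging $C$, this holds for all $u>0$. Since $\mu<1$, it implies $\mathbb E(1+t^-)^{-\mu\gamma}\le Ct^{-\mu\gamma}$.

The total loss is at most $\Xi G$, where
$$G=\sum_{i\le\log_2T}2^i\big(1+(2^i)^-\big)^{-\mu}.$$
Subadditivity of $x\mapsto x^\gamma$ gives $\mathbb EG^\gamma\le CT^{(1-\mu)\gamma}$. Markov's inequality proves (a).

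(b) Fix $\delta>0$, and let $\pi$ be the probability of passing given the history. Apply (1) to the event $\{J\ge\delta T,\ \pi\ge1/K\}$. This gives
$$\mathbb Q(\text{pass},\ J\ge\delta T)\le\frac1K+\Lambda\big(K\,\mathbb P(\text{pass},\ J\ge\delta T)\big)^\rho .$$
By Theorem 3, the last term tends to zero. Since $K$ is arbitrary, so does the left side.

Let $\mathsf P$ be the transition matrix of the chain, and put $\bar R(\theta)=\sum_i\varpi(i)R(\theta,i)$. The Poisson equation
$$R(\theta,\cdot)-\bar R(\theta)=G_\theta-\mathsf PG_\theta$$
has solutions bounded uniformly in $\theta$. Let $\theta_t$ be the filtered parameter at step $t$. The total reward is
$$\sum_t\bar R(\theta_t)+\sum_t\big[G_{\theta_t}(Y_{t-1})-G_{\theta_t}(Y_t)\big]+\sum_t\big[G_{\theta_t}(Y_t)-\mathsf PG_{\theta_t}(Y_{t-1})\big].$$
The first sum is at most $R_0T$. The second telescopes within each feed and is at most $CJ$. The third is a martingale with bounded increments, so it is $O(\sqrt T)$ in probability. Taking $\delta$ small in terms of $\varepsilon$ proves (b). □
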